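# Tight time bounds for the exact path of optimal k-means models in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization path of penalized $k$-means is determined by the optimal loss for every number of clusters $k$. For $n$ points on a line, one such loss can be computed in $O(n\log n)$ time, but the best known bound for all of them is $O(n^2)$. Grønlund et al. (2018) asked whether $n\log^{O(1)}n$ time suffices. We prove that it does not, unless the Strong Exponential Time Hypothesis (SETH) fails, and we determine the optimal exponent under SETH in two settings. For unweighted data with comparable gaps, we give an $O(n^{3/2}\log n)$ time dynamic programming algorithm and exclude time $O(n^{3/2-\varepsilon})$. For weighted data we exclude time $O(n^{2-\varepsilon})$, so the classical quadratic algorithm is essentially optimal. Both lower bounds hold for integer inputs of $O(\log n)$ bits.

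## 1 Introduction

This paper concerns the regularization path of the clustering problem

$$V(\lambda)=\min_{1\le k\le n}\{L_k+\lambda k\},\qquad L_k=\min_{\mu_1,\dots,\mu_k}\sum_{i=1}^n\omega_i\min_j\,(x_i-\mu_j)^2,\tag{1}$$

where $x_1\le\dots\le x_n$ are real data, $\omega_i>0$ are weights, and $\lambda$ is a penalty. The losses $L_k$ are convex in $k$, so the selected model size changes at the breakpoints $L_k-L_{k+1}$. Since $L_n=0$, knowing all breakpoints is equivalent to knowing all losses. We call their computation the *path problem*.

Once the breakpoints are known, an optimal clustering of any size can be recovered in linear time. For this reason Grønlund et al. (2018, Section 2.4) posed the open problem of computing them in $n\log^{O(1)}n$ time. We give a negative answer under SETH (Table 1).

| Data | Upper bound | Excluded under SETH |
|---|---|---|
| Unit weights, comparable gaps | $O(n^{3/2}\log n)$, **Theorem 2** | $O(n^{3/2-\varepsilon})$, **Theorem 3** |
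| Unit weights, arbitrary gaps | $O(n^2)$, Wu (1991) | $O(n^{3/2-\varepsilon})$, **Theorem 3** |
| Weighted | $O(n^2)$, Wu (1991) | $O(n^{2-\varepsilon})$, **Theorem 4** |

*Table 1: Time complexity of the path problem. To our knowledge, the previous upper bound was $O(n^2)$ in every row, and no bound of the form $n^{1+\Omega(1)}$ was known from below.*

### 1.1 Existing algorithms and related work

Wu (1991) computes $L_1,\dots,L_K$ and the corresponding partitions in $O(n)$ time per value of $k$. A single penalty takes $O(n)$ time (Wilber, 1988). For a single model size, the bounds of Aggarwal et al. (1994) and Schieber (1998) were recently improved to $O(n\log n)$ by Chi and Lian (2026).

None of these gives a subquadratic bound for the whole path. The same is true of methods that call a penalized solver for each breakpoint (Eisner and Severance, 1976; Haynes et al., 2017), and of general parametric shortest path algorithms (Young et al., 1991).

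Our starting point is the algorithm of Hocking and Vargovich (2020), which takes the losses as input. It inserts the lines $L_k+\lambda k$ into a stack in order of slope. It runs in linear time because each comparison either removes a line or ends an insertion. We observe that this argument needs only functions with monotone differences, so it can be used inside the recursion that computes the losses. In our lower bounds, the same algorithm turns a solution of the path problem into the answers for many penalties at once.

The exchange argument in Lemma 1 is due to Aggarwal et al. (1994). The search over many tests by one monotone lattice path, in Section 4, resembles Bringmann's (2014) lower bound for the Fréchet distance. The periodic functions in Section 5 are analogous to the effective potentials of Chou and Griffiths (1986).

### 1.2 Important definitions

Optimal clusters can be taken to be consecutive. A partition is therefore a *path* of cuts $0=q_0<\dots<q_k=n$, whose *edges* are its clusters. The loss $w(i,j)$ of the cluster $x_{i+1},\dots,x_j$ is available in constant time from prefix sums. It satisfies the Monge inequality (Wu, 1991):

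$$w(i,j)+w(i',j')\le w(i,j')+w(i',j)\qquad(i\le i'<j\le j').\tag{2}$$

Data are *evenly spread* if the weights are 1 and the gaps $x_{i+1}-x_i$ are positive and within a constant factor of each other.

SETH (Impagliazzo and Paturi, 2001) states that there is no $\delta>0$ such that, for every $d$, satisfiability of $d$-CNF formulas with $N$ variables can be decided in $O(2^{(1-\delta)N})$ time.

As in the earlier work, exact algorithms use unit-cost arithmetic. Our reductions use only integers of $O(\log n)$ bits and need each $L_k$ only to additive error 1. They therefore apply to the word RAM as well as to unit-cost arithmetic, with SETH assumed in the same model.

### 1.3 Contributions and organization

Section 2 describes the algorithm and proves that it is exact. Section 3 bounds its running time. Section 4 answers the open problem with a matching lower bound for unit weights. Section 5 proves the quadratic lower bound for weighted data, and Section 6 discusses what remains open.

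## 2 Dynamic programming algorithm

We compute the small model sizes with Wu's algorithm. For the remaining sizes the clusters are short, and we treat all penalties together.

### 2.1 Exact representation using functions of the penalty

Allow only clusters of at most $B$ points, and let $L_k^B$ be the resulting optimal loss. For $\lambda\in\mathbb R$, let $G_v(\lambda)$ be the optimal penalized loss of the first $v$ points. These piecewise linear functions satisfy $G_0=0$ and

$$G_v(\lambda)=\lambda+\min_{\max(0,v-B)\le u<v}f_u(\lambda),\qquad f_u(\lambda)=G_u(\lambda)+w(u,v).\tag{3}$$

**Lemma 1 (Consequences of the Monge inequality).**

(a) $L^B_k$ is convex on $\lceil n/B\rceil\le k\le n$.

(b) $G_v-G_u$ is nondecreasing whenever $u<v$.

(c) If some optimal partition into $K$ clusters has all cluster sizes at most $B/2$, then $L_k^B=L_k$ for all $k\ge K$.

*Proof.* If an edge of one path is nested in an edge of another, we can exchange the tails of the two paths there. By (2) the total loss does not increase, and neither new edge is longer than the outer old edge.

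Suppose $(p_0,\dots,p_a)$ and $(q_0,\dots,q_b)$ start at 0, with $1\le a<b$ and $q_b\le p_a$. At the first $t$ with $q_{t+2}\le p_{t+1}$, the edge $(q_{t+1},q_{t+2})$ is nested in $(p_t,p_{t+1})$. The exchange gives a path to $p_a$ with $a+1$ edges and a path to $q_b$ with $b-1$ edges. Taking equal endpoints and $b=a+2$ proves (a).

For (b), take a penalty at which $G_v$ and $G_u$ are differentiable, with slopes $a$ and $b$. If $b>a$, exchanging their optimal paths gives two paths that are again optimal. Then $G_v$ has both $a$ and $a+1$ as optimal sizes, which contradicts differentiability.

For (c), let $(p_t)$ be the given partition. Among optimal partitions $(q_t)$ into $k$ clusters, choose one that minimizes the excess $\sum_j\max(0,q_{j+1}-q_j-B)$. Suppose $q_{j+1}-q_j>B$. Then $q_j<p_i<p_{i+1}<q_{j+1}$ for some $i$.

Put $e=j-i$. The difference $q_{t+e}-p_t$ is negative at $t=i$ and positive at $t=i+1$. It is nonnegative at $t=0$ if $e\ge0$, and negative at $t=K$ if $e<0$. In either case, for some $t\ne i$ the edge $(q_{t+e},q_{t+e+1})$ is nested in $(p_t,p_{t+1})$.

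Exchanging at both places preserves both model sizes, so both new paths are optimal. In the new path with $k$ edges, the long edge has become strictly shorter, and every other new edge has length at most $B/2$. Its excess is smaller, a contradiction. ∎

### 2.2 Dynamic programming update rules

Fix $v$. For $u>u'$, define the candidate breakpoint

$$\chi(u,u')=\sup\{\lambda: f_u(\lambda)\le f_{u'}(\lambda)\}\in[-\infty,\infty].$$

By Lemma 1(b), $f_u(\lambda)\le f_{u'}(\lambda)$ exactly when $\lambda\le\chi(u,u')$. We keep a stack $u_1<\dots<u_M$ with breakpoints $\infty=b_0>b_1>\dots>b_M=-\infty$, such that $f_{u_i}$ is minimal on $[b_i,b_{i-1}]$. Let $m_K$ be the largest cluster size in the $K$-cluster partition returned by Wu's algorithm.

**Algorithm 1.**

1. Run Wu's algorithm for $K=1,2,\dots$, maintaining $m=\min(m_1,\dots,m_K)$. If $K$ reaches $n$, return. Otherwise stop when $K\ge m\lceil\log_2n\rceil^2$, and set $B=2m$.
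2. For $v=1,\dots,n$, start with an empty stack and process $u=\max(0,v-B),\dots,v-1$:
   - While $M>0$ and $\chi(u,u_M)\ge b_{M-1}$, pop $u_M$.
   - If the stack is empty, push $u$. Otherwise, if $\chi(u,u_M)>-\infty$, set $b_M=\chi(u,u_M)$ and push $u$.

   Then store $G_v$, which equals $\lambda+f_{u_i}(\lambda)$ on $[b_i,b_{i-1}]$.
3. Read the pairs $(k,L^B_k)$ from the slopes and intercepts of $G_n$. Fill in missing sizes by linear interpolation, and output these values for $k>K$.

### 2.3 Demonstration on three points

Take $x=(0,1,3)$ with unit weights and $B=3$. At $v=3$ the candidates are $f_0=14/3$, $f_1=\lambda+2$ and $f_2=\min(\lambda+\frac12,2\lambda)$. Candidate 1 is pushed with breakpoint $8/3$. It is then popped because $\chi(2,1)=\infty$, and candidate 2 is pushed with breakpoint $25/6$. The pieces of $G_3$ are $\lambda+\frac{14}3$, $2\lambda+\frac12$ and $3\lambda$, which give all three losses.

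### 2.4 The update rules are exact

**Theorem 1 (Algorithm 1 yields the whole path).** Algorithm 1 outputs $L_1,\dots,L_n$.

*Proof.* Assume inductively that the stack represents the minimum $f$ of the candidates before $u$. The function $f_u-f$ is a maximum of nondecreasing functions. Hence the set where $f_u\le f$ is empty, a left half-line, or all of $\mathbb R$.

The loop removes exactly the stack intervals contained in this set. If the set has a finite right endpoint, that endpoint lies in the interval of the remaining top entry and equals $\chi(u,u_M)$. The update therefore preserves the invariant, and step 2 computes (3). Lemma 1(a) justifies the interpolation, and Lemma 1(c) gives $L_k^B=L_k$ for $k>K$. ∎

## 3 Theoretical complexity analysis

**Theorem 2 (Time complexity).** Algorithm 1 runs in time $O\big(n\min_K(K+m_K\log^2n)\big)$. For evenly spread data this is $O(n^{3/2}\log n)$.

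*Proof.* Each evaluation of $\chi$ either causes a pop or finishes one candidate. As in Hocking and Vargovich (2020), there are thus at most $2B$ evaluations for each $v$.

Store the pieces of each $G_v$ in a balanced search tree, made persistent by path copying (see Sarnak and Tarjan, 1986). Each node carries an affine function that is added to its whole subtree. Every stored breakpoint is one of the $O(nB)$ computed values of $\chi$, so the trees have height $O(\log n)$. Building $G_v$ takes $O(B)$ splits, affine additions and joins, each in $O(\log n)$ time.

To evaluate $\chi(u,u')$, descend the tree of $G_u$, evaluating $G_{u'}$ at each breakpoint visited. Because the difference is monotone, this isolates the relevant piece of $f_u$. A second descent isolates the piece of $f_{u'}$, and a linear inequality remains. This takes $O(\log^2n)$ time. The total is $O(nK+nB\log^2n)$, and the stopping rule gives the first claim.

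For evenly spread data, scale the smallest gap to 1. Halving a cluster of $m\ge2$ points reduces the loss by at least $m^3/18$. If $m_K\ge2$, convexity and comparison with clusters of equal size give

$$\frac{m_K^3}{18}\le L_K-L_{K+1}\le\frac2K\,L_{\lceil K/2\rceil}=O(n^3/K^3).\tag{4}$$

Thus $m_K=O(n/K)$, and we take $K=\lceil\sqrt n\log n\rceil$. ∎

For polynomially bounded integer data, the same bounds hold on a word RAM with additive error 1. Run the algorithm on the integer costs $\lfloor n^2w(i,j)\rfloor+(j-i)^2$. The square term absorbs the rounding in (2). After division by $n^2$, every path cost changes by at most 1, so (4) acquires only an additive 1.

## 4 Lower bound for unit weights

### 4.1 Heights control the cost of a cut

Both lower bounds specify data by *positions* $0=p_0<\dots<p_n=E$ and *heights* $h(p_i)$, with $h(0)=h(E)=0$. Set

$$\omega_i=p_i-p_{i-1},\qquad x_i=\frac{p_{i-1}+p_i}2+\frac{h(p_i)-h(p_{i-1})}{\omega_i}.\tag{5}$$

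In our constructions these $x_i$ are sorted. From now on we name cuts by their positions. An edge $(p,q)$ has length $\ell=q-p$, which is the weight of its cluster.

**Lemma 2 (Loss in terms of heights).** The loss of any path from 0 to $E$ is

$$\sum_i\omega_ix_i^2-\frac{E^3}3+\frac1{12}\sum_{\text{edges }(p,q)}\big[\ell^3+\pi(p,q)\big],$$

where

$$\pi(p,q)=12\big(h(p)+h(q)\big)\ell-\frac{12\big(h(q)-h(p)\big)^2}{\ell}.\tag{6}$$

*Proof.* The weighted sum of a cluster is $(q^2-p^2)/2+h(q)-h(p)$. Its square divided by $\ell$ equals

$$\frac{q^3-p^3}3+2\big(qh(q)-ph(p)\big)-\frac{\ell^3+\pi(p,q)}{12}.$$

The loss is $\sum_i\omega_ix_i^2$ minus the sum of these expressions, and the first two terms telescope. ∎

### 4.2 Satisfiability reduces to walks with nearly constant steps

A *$\tau$-walk* through sets of integers $A_0,\dots,A_M$ is a sequence $u_t\in A_t$ with $u_t-u_{t-1}\in\{\tau,\tau+1\}$ for all $t\ge1$.

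**Lemma 3 (Encoding a formula).** Fix $d$, and let $\varphi$ be a $d$-CNF formula with $3N$ variables. There are integers $T=2^{N+o(N)}$ and $m=N^{O(1)}$ such that the following holds with $C=m+4$, $M=3m-1$ and $R=3mTC$.

For each $z\in\{0,\dots,T-1\}$ one can construct, in $TN^{O(1)}$ time, sets $A^z_0,\dots,A^z_M\subseteq\{0,\dots,R-1\}$ whose elements have residues in $\{0,\dots,m\}$ modulo $C$. The formula is satisfiable if and only if there is a $Cy$-walk through $A_0^z,\dots,A^z_M$ for some $y,z\in\{0,\dots,T-1\}$. If only the first $2N$ variables occur in $\varphi$, then $z=0$ suffices.

*Proof.* Let $a=2\lceil\log_2N\rceil$, and let $T$ be a product of $\lceil N/a\rceil$ distinct primes in $[2^a,2^{a+1}]$. Such primes exist for large $N$. An integer encodes $N$ bits through the low $a$ bits of its residues modulo these primes. By the Chinese remainder theorem, every assignment is encoded by some triple $(x,y,z)$ of integers in $[0,T)$.

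Each clause depends on at most $d$ of the primes. By listing the falsifying residues of every clause, we express $\varphi$ as $m=N^{O(1)}$ constraints

$$(x,y,z)\not\equiv(\alpha_j,\beta_j,\gamma_j)\pmod{Q_j},\qquad 0\le j<m.$$

For $t\in\{3j,3j+1,3j+2\}$, let $A_t^z$ initially contain all $Cv+c$ with $0\le v<3mT$ and $c\in\{j,j+1\}$. If $z\equiv\gamma_j\pmod{Q_j}$, make two deletions:

- For $t=3j$, delete the elements with $c=j$ and $v\equiv\alpha_j+t\beta_j\pmod{Q_j}$.
- For $t=3j+1$, delete the elements with $c=j+1$ and $v\equiv\alpha_j+t\beta_j\pmod{Q_j}$.

In a $Cy$-walk $u_t=Cv_t+c_t$ there is no carry. Hence $v_t=x+ty$ with $x=v_0$, and $c_t$ is nondecreasing. Both deletions apply to this progression exactly when $(x,y,z)$ violates constraint $j$. They then force $c_{3j}=j+1$ and $c_{3j+1}=j$, which is impossible.

Conversely, suppose $(x,y,z)$ satisfies every constraint, and put $v_t=x+ty$. For each $j$ at most one deletion applies, so some common value $c_{3j}=c_{3j+1}\in\{j,j+1\}$ is available. Setting $c_{3j+2}=j+1$ completes a walk. ∎

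### 4.3 The exponent 3/2 is optimal for evenly spread data

**Theorem 3 (No near-linear algorithm).** Assume SETH and let $\varepsilon>0$. No algorithm computes $L_1,\dots,L_n$ to additive error 1 in $O(n^{3/2-\varepsilon})$ time. This holds even for unit weights and sorted distinct integers in $[0,2n^5]$ whose gaps are within a factor 2 of each other.

*Proof.* Apply Lemma 3, and set

$$D=2R,\qquad\Lambda=(3m+2C+2)D,\qquad n=16D^2+T\Lambda=2^{2N+o(N)}.$$

The positions are $0,1,\dots,n$. For $0\le z<T$, *zone* $z$ is the interval $[o_z,o_z+3mD)$, where $o_z=8D^2+z\Lambda$. Two kinds of positions are *allowed* inside this zone:

- those congruent to $m+2$ modulo $C$;
- those of the form $o_z+tD+u$ with $u\in A_t^z$.

The other positions in the zone are *forbidden*, and all positions outside the zones are allowed. The positions $o_z+u$ with $u\in A_0^z$ are *rewarded*.

We claim that $\varphi$ is satisfiable if and only if, for some $\ell=D+Cy$ with $0\le y<T$, there is a path from 0 to $n$ that has all lengths in $\{\ell,\ell+1\}$, avoids forbidden positions, and visits a rewarded one.

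Suppose such a path visits $o_z+tD+u$, with $u\in A_t^z$ and $t<M$. Its next position is $o_z+(t+1)D+u'$, where $u'-u\in\{Cy,Cy+1\}$ and $u'<D$. The residue of $u'$ is at most $m+1$, so this position is allowed only if $u'\in A_{t+1}^z$. A rewarded position therefore starts a complete $Cy$-walk.

Conversely, place a $Cy$-walk in its zone and extend it in both directions. One step leaves the zone. Fewer than $C$ further steps of length $\ell+1$ reach residue $m+2$, and since $\ell+1\le2D$ they fit before the neighboring zone. Steps of length $\ell$ preserve this residue and cross all remaining zones. At least $4D^2\ge\ell^2$ positions then remain at each end, and every integer of that size is a sum of terms $\ell$ and $\ell+1$. This proves the claim.

Let $\nu=n^{-4}$ and $h=\nu H$, where $H=n$ at forbidden positions, $H=-1$ at rewarded positions, and $H=0$ elsewhere. The data (5) have unit weights and gaps $1+O(n^{-3})$. By Lemma 2, a path $(q_t)$ has loss

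$$\text{const}+\frac1{12}\sum_t(q_t-q_{t-1})^3+\nu X-\nu^2Y,\tag{7}$$

where $X=\sum_{0<t<k}H(q_t)(q_{t+1}-q_{t-1})$ and $0\le Y\le4n^3$.

Rewarded cuts contribute at least $-2n$ to $X$ in total, while a forbidden cut contributes at least $2n$. Thus $X\le-2$ if the path visits a rewarded position and no forbidden one, and $X\ge0$ otherwise.

Consider the sizes $k$ with $k\ell\le n\le k(\ell+1)$ for some $\ell=D+Cy$, $0\le y<T$. The sum of cubes in (7) is minimized exactly when all lengths are in $\{\ell,\ell+1\}$. Any other path increases it by at least 1, which outweighs the last two terms. Let $L_k^0$ be the explicitly known minimum of the first two terms of (7).

By the claim, if $\varphi$ is satisfiable then $L_k\le L_k^0-2\nu$ for some such $k$. Otherwise $L_k\ge L_k^0-4\nu/n$ for all such $k$. Multiplying the data by $2n^4$ makes them integers and separates the two cases by at least $4n^4$.

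The reduction takes $n^{1+o(1)}$ time. An $O(n^{3/2-\varepsilon})$ algorithm, where we may assume $\varepsilon<1/2$, would decide formulas with $3N$ variables in time $2^{(3-2\varepsilon)N+o(N)}$ for every $d$. This contradicts SETH. ∎

## 5 Lower bound for weighted data

The preceding reduction tests about $\sqrt n$ step lengths, one for each range of model sizes. A quadratic bound requires almost $n$ tests. We first construct data whose last cluster takes almost $n$ prescribed values as the penalty varies. That cluster then selects the step length of a walk.

### 5.1 The last cluster can change almost linearly often

Fix an integer $b\ge3$ and let $r\to\infty$. Asymptotic notation in this subsection depends only on $b$. Put $S=r+rb+1$ and $\sigma_s=2^{-s}$. Let $e_r=0$, and for $r<s\le S$ put

$$J_s=2^{S-s+3r},\qquad e_s=e_{s-1}+2J_s.$$

*Level* $s$ is the interval $[e_{s-1},e_s]$, and its positions are the multiples of $\sigma_s$ in it. Let $h_s:\mathbb R\to\mathbb R$ equal $\sigma_s^2/2$ to the left of $e_{s-1}$, decrease linearly to 0 on $[e_{s-1},e_{s-1}+J_s]$, and vanish afterwards. In level $s$, an odd multiple $p$ of $\sigma_s$ has height $h_s(p)$, and an even multiple has height 0. Thus each level gradually makes a finer grid of cuts available.

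We call the resulting data (5), with $E=e_S$, the *selector*. It has $O(S2^{S+3r})$ points. They are sorted because $x_i\in[p_{i-1},p_i]$.

Let $\Xi$ be the set of numbers $\xi$ with a binary expansion

$$2^r(\xi-1)=0.\beta_1\beta_2\cdots\beta_r010101\cdots,$$

where each $\beta_i$ is a block of $b$ bits beginning with $01$. This set has $2^{r(b-2)}$ elements, which are $1+o(1)$ and at least $2\sigma_S$ apart. Any $b+1$ consecutive digits of the expansion contain both a 0 and a 1. With $\gamma=2^{-b-1}$, it follows that

$$\operatorname{dist}(\xi,\sigma_s\mathbb Z)\ge\gamma\sigma_s\qquad(s\ge r).\tag{8}$$

**Lemma 4 (The penalty determines the last cluster).** Let $r$ be large, $\xi\in\Xi$ and $\lambda=\xi^3/6$. Consider any partition of the selector whose penalized loss is within $8^{-S}$ of the minimum. Its last cluster has mean $E-\ell/2$ for some $\ell$ with $|\ell-\xi|\le\frac23\sigma_S$.

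*Proof.* **Reduced costs.** Multiply the penalized loss by 12 and subtract $3\xi^2\ell$ from each edge, which changes the total by a constant. By Lemma 2, an edge now costs $g(\ell)+\pi(p,q)$, where

$$g(\ell)=\ell^3-3\xi^2\ell+2\xi^3=(\ell-\xi)^2(\ell+2\xi).$$

Both endpoint heights of an edge lie in $[0,\ell^2/2]$, so $\pi\ge0$. Let $\Gamma(q)$ be the least cost of a path from 0 to $q$.

Splitting an edge of length $\ell\ge4$ at the integer nearest its midpoint reduces the cubes by more than $11\ell$. It adds at most $2\xi^3+o(\ell)$ in other terms. Paths with such an edge are therefore suboptimal by at least 1, and we disregard them.

Let $\ell_s$ be the multiple of $\sigma_s$ nearest to $\xi$, and put $F_s=g(\ell_s)/\ell_s$. Call level $s$ *odd* if $\ell_s/\sigma_s$ is odd. Otherwise $\ell_s=\ell_{s-1}$. The expansion of $\xi$ shows that $\ell_r=1$ and that levels $r+1$ and $S$ are odd. Let $W_s$ be the set of positions in $[e_s-4,e_s]$, so that $W_r=\{0\}$.

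**Induction statement.** For $s=r$ and for every odd level $s$, we construct an $\ell_s$-periodic, $\eta_s$-Lipschitz function $\Phi_s$ on $\mathbb R$ such that

$$\Gamma(q)=F_sq+\Phi_s(q)\quad(q\in W_s),\qquad\eta_s\ell_s\le c\,(s-r)\,2^{-S-2r},\tag{9}$$

for a constant $c$. For $s=r$ take $\Phi_r=0$.

Now let $s$ be odd. Let $s'$ be the preceding odd level, or $r$ if there is none. Superscripts $-$ and $+$ refer to $s'$ and $s$. Write $\sigma=\sigma_s$, $J=J_s$ and $\eta=\eta_{s'}$. Put $a=\sigma_{s'}$, except that $a=1$ when $s'=r$, and let $\rho=a/\sigma$.

Then $\ell^-\in a\mathbb Z$ and $\ell^+=\ell^-\pm\sigma$, and $\xi$ lies between these two lengths. If $s'>r$, then (8) gives $\rho\le1/\gamma$. In every case $\rho\le2^{r+1}$, and so

$$\rho\eta=o(\sigma),\qquad\rho^2=o(J).\tag{10}$$

Put $\delta=|\xi-\ell^+|/\sigma$. Applying (8) at $s$ and $s+1$ gives $\gamma\le\delta\le(1-\gamma)/2$.

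**Paths with one change of length.** Define

$$\psi(v)=24\Big(h_s(v)\ell^+-\frac{h_s(v)^2}{\ell^+}\Big),\qquad U(y)=(F^--F^+)y+\sum_{i\ge0}\psi\big(y+(2i+1)\ell^+\big).$$

Consider a path that is optimal up to $W_{s'}$, then takes steps $\ell^-$ to a point $y\in a\mathbb Z$ of level $s$, and then takes steps $\ell^+$ to $q\in W_s$. The steps $\ell^-$ meet only height 0. The steps $\ell^+$ alternate between even and odd multiples of $\sigma$, and $\psi$ vanishes from $q$ onwards. The cost is therefore

$$F^+q+\Phi^-(y)+U(y).\tag{11}$$

For $q\in\sigma\mathbb Z$, define the arithmetic progressions

$$Y_q=(q+\ell^+\mathbb Z)\cap a\mathbb Z\ \subseteq\ Y'_q=(q+\ell^+\mathbb Z)\cap2\sigma\mathbb Z.$$

Since $\ell^+/\sigma$ is odd and $\rho$ is a power of 2, they are nonempty, with differences $\rho\ell^+$ and $2\ell^+$. Set $\Phi^+(q)=\min_{y\in Y_q}\{\Phi^-(y)+U(y)\}$, which is $\ell^+$-periodic.

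To locate the minimum, note that

$$U(y+2\ell^+)-U(y)=\big(6(1-2\delta)+o(1)\big)\sigma^2-\psi(y+\ell^+).$$

By periodicity, a shift by $j\ell^+$ changes $\Phi^-$ by at most $j\sigma\eta$. Also $\psi(y+\ell^+)\ge(9-o(1))\sigma^2$ for $y\le e_{s-1}+J/4$, and it vanishes for $y\ge e_{s-1}+J$. Along $Y_q'$, the function $\Phi^-+U$ thus decreases in the first range and increases in the second.

By (10), the minima over $Y_q$ and $Y_q'$ are both attained in $[e_{s-1},e_{s-1}+3J/2]$. For $q\in W_s$ the minimizing path in (11) therefore exists, and $\Gamma(q)\le F^+q+\Phi^+(q)$.

**The Lipschitz bound.** The right derivative of $\psi$ has total variation $O(\sigma^2/J)$. Hence the right derivative $U'$ varies by $O(\sigma^2/J)$ on any interval of length $2\ell^+$.

Let $y$ minimize $\Phi^-+U$ over either progression. Comparison with the next term shows that the average of $U'$ between them is at least $-\sigma\eta/\ell^+$. Comparison with the previous term gives an average of at most $\sigma\eta/\ell^+$. Consequently

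$$|U'|\le\sigma\eta/\ell^++O(\rho\sigma^2/J)\quad\text{on }[y-2\rho,\,y+2\rho].\tag{12}$$

If $y$ is the minimizer in $Y_q$, then $y+\ell^-$ and $y-\ell^-$ belong to $Y_{q+\sigma}$ and $Y_{q-\sigma}$ in some order, and $\Phi^-$ is the same at all three points. Extend $\Phi^+$ by linear interpolation. By (12), its Lipschitz constant satisfies

$$\eta_s\ell^+\le\eta\ell^-+O(\rho\sigma/J)=\eta\ell^-+O(2^{-S-2r}),$$

as required in (9).

If instead $y$ is the minimizer in $Y'_q$, then $y+j\ell^+\in Y_q$ for some $0\le j<\rho$. By (10) and (12),

$$\min_{Y'_q}\,(\Phi^-+U)\ge\Phi^+(q)-o(\sigma^2).\tag{13}$$

**No other path is better.** Any path to $q\in W_s$ visits some $p\in W_{s'}$, and its cost up to $p$ is at least $F^-p+\Phi^-(p)$. Call a later edge odd or even according to the parity of $\ell/\sigma$. Put $\hat\ell=\ell^+$ for odd edges and $\hat\ell=\ell^-$ for even edges, and let $\Delta=\sum|\ell-\hat\ell|$ over the edges after $p$.

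Since $|\hat\ell-\xi|\le(1-\gamma)\sigma$, we have $g(\hat\ell\pm2\sigma)-g(\hat\ell)=\Omega(\sigma^2)$. Convexity of $g$ then gives

$$g(\ell)\ge g(\hat\ell)+\Omega(\sigma)\,|\ell-\hat\ell|.$$

For an even edge we use $\pi\ge0$. An odd edge has one endpoint $v$ that is an odd multiple of $\sigma$. Its other endpoint has height 0, because it is either an even multiple in level $s$ or within distance 4 of $e_{s-1}$. Thus (6) gives $\pi\ge\psi(v)/2-9\sigma^2|\ell-\ell^+|$.

Altogether, the cost of the path is at least

$$F^-p+\Phi^-(p)+\sum g(\hat\ell)+\sum_{\text{odd edges}}\psi(v)/2+\Omega(\sigma)\Delta.\tag{14}$$

Replace each length by $\hat\ell$, keeping $q$ fixed. Each vertex moves by a multiple of $2\sigma$ that is at most $\Delta$ in absolute value. The first two terms of (14) change by at most $(F^-+\eta)\Delta=o(\sigma)\Delta$. The new vertices are at least $1/2$ apart, so only $O(J+\Delta)$ values of $\psi$ change. Each changes by $O(\sigma^2)\min(1,\Delta/J)$, for a total of $O(\sigma^2)\Delta$. The last term of (14) absorbs these changes.

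Next move all even edges to the front. Odd edges move to the right with their parities preserved, and $\psi$ is nonincreasing, so the bound does not increase. The original cost is therefore at least

$$F^+q+\Phi^-(y)+U(y)+\Omega(\sigma)\Delta\qquad\text{for some }y\in Y'_q.$$

If $\Delta=0$, then $y\in Y_q$ and the cost is at least $F^+q+\Phi^+(q)$. Otherwise $\Delta\ge2\sigma$, and by (13) the cost exceeds that value by $\Omega(\sigma^2)$. This proves (9).

Finally take $s=S$ and $q=E$. A partition within $8^{-S}=o(\sigma_S^2)$ of the optimum has $\Delta=0$. Its last length is $\ell^-$ or $\ell^+$, at distance $\frac23\sigma_S$ or $\frac13\sigma_S$ from $\xi$. The heights in $W_S$ vanish, so the last cluster has mean $E-\ell/2$. ∎

### 5.2 The exponent 2 is optimal for weighted data

**Theorem 4 (Quadratic lower bound).** Assume SETH and let $\varepsilon>0$. No algorithm computes $L_1,\dots,L_n$ to additive error 1 in $O(n^{2-\varepsilon})$ time, even when the data are sorted and all coordinates and weights are integers of $O(\log n)$ bits.

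*Proof.* Apply Lemma 3 to a formula with $2N$ variables, and write $A_t=A_t^0$. Take $r=\lceil\log_2T/(b-2)\rceil$. Choose $\xi_0<\dots<\xi_{T-1}$ in $\Xi$, and put $\lambda_y=\xi_y^3/6$.

**Construction.** The *base data* are as follows.

- There is a point of weight 1, called an *anchor*, at each of $0,2,\dots,2M+2$.
- There is a selector, mapped by $x\mapsto-2+(x-E)/2^S$, with its weights multiplied by $4^S$. This leaves its losses unchanged and makes all its weights at least 1.
- There is a mirror image of this selector about the point $M+1$.

We add two kinds of light points. Their scale $\nu$ is a power of 2 that is a sufficiently small inverse polynomial in $n$. All factors $n^{O(1)}$ below are independent of $\nu$.

For $1\le j<T$, add a *threshold point* at

$$\zeta_j=-1-(\xi_{j-1}+\xi_j)/2^{S+3}.$$

Its weight is $\nu C/|\zeta_j|$, rounded to a multiple of $\nu^2$. Add the mirror images of these points as well.

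For $0\le t\le M$, add $R$ *test points* of weight $\nu$ at

$$2t+1+\frac\nu4\big(P_t(i)-P_t(i-1)\big),\qquad i=1,\dots,R,$$

where

$$P_t(u)=\mathbf 1[u\notin A_t]+\begin{cases}3u^2+(1-2R)u&t=0,\\4u^2-4Ru&0<t<M,\\3u^2-(1+4R)u&t=M.\end{cases}$$

The second differences of $P_t$ are positive, so each group of test points is sorted by $i$.

**Structure of an optimum.** Add points of weights $\omega_i$ to a cluster of weight $W$, at signed distances $d_i$ from its mean. The loss increases by exactly

$$\sum_i\omega_id_i^2-\frac{(\sum_i\omega_id_i)^2}{W+\sum_i\omega_i}.\tag{15}$$

The light points therefore raise $V(\lambda_y)$ by at most $\nu n^{O(1)}$. Hence an optimal partition at $\lambda_y$ has no cluster consisting only of light points, and its restriction to the base data is within $\nu n^{O(1)}$ of optimal.

No cluster contains an anchor and another base point, since splitting it would save at least $2>\lambda_y+1$. Lemma 4 thus applies to both selectors.

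The midpoint between the mean of the left selector's last cluster and the mean of the first anchor's cluster is $-1-\ell/2^{S+2}\pm\nu n^{O(1)}$, where $|\ell-\xi_y|\le\frac23\sigma_S$. Every number $(\xi_{j-1}+\xi_j)/2$ is at least $\sigma_S$ from $\xi_y$. In an optimal partition each point belongs to a nearest mean, so exactly the threshold points with $j\le y$ join the first anchor.

With $\tau=Cy$, these points contribute $-\nu\tau\pm\nu^2n^{O(1)}$ to $\sum_i\omega_id_i$. The mirror statement holds at the last anchor.

**The remaining choices.** Suppose the first $u_t\in\{0,\dots,R\}$ test points of group $t$ join the anchor on their left, and the others join the anchor on their right. These choices are independent of the partitions of the selectors. The contribution of group $t$ to the first sum in (15) is

$$\nu R+\nu^2\Big(P_t(u_t)-\frac{P_t(0)+P_t(R)}2\Big)\pm\nu^3n^{O(1)}.$$

Including the second term of (15) for every anchor, the part of the loss that depends on $u$ is, up to $\nu^3n^{O(1)}$, equal to $\nu^2$ times

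$$\sum_{t=0}^MP_t(u_t)-(u_0-\tau)^2-\sum_{t=1}^M(u_{t-1}+u_t-R)^2-(R-u_M-\tau)^2.$$

Expanding shows that this differs by a function of $\tau,R,M$ alone from

$$Z_\tau(u)=\sum_{t=1}^M(u_t-u_{t-1}-\tau)(u_t-u_{t-1}-\tau-1)+\sum_{t=0}^M\mathbf 1[u_t\notin A_t].$$

The value $Z_\tau(u)$ is a nonnegative integer, and it is zero exactly when $u$ is a $\tau$-walk. We conclude that

$$V(\lambda_y)+\frac{\nu^2}2\sum_t\big(P_t(0)+P_t(R)\big)=\kappa_y+\nu^2\min_uZ_{Cy}(u)\pm\nu^3n^{O(1)},\tag{16}$$

where $\kappa_y$ does not depend on the sets $A_t$.

**Decoding.** Build a second instance with every $A_t$ replaced by $\{0,\dots,R\}$. In it the sequence $u_t=tCy$ is a walk, so the minimum in (16) is zero for every $y$.

Solve the path problem on both instances. From the losses, the stack algorithm for lines gives all values $V(\lambda_y)$ in $O(n)$ time. Subtracting the two versions of (16) then reveals, for every $y$, whether a $Cy$-walk exists. By Lemma 3, this decides the formula.

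All coordinates and weights are dyadic rationals of $O(\log n)$ bits. Scaling by a sufficiently large polynomial makes them integers and makes an additive error of 1 negligible in (16).

The instances have $n\le T^{(b+4)/(b-2)+o(1)}$ points and are built in $n^{1+o(1)}$ time. We may assume $\varepsilon<1$. Choose $b$ so that $(2-\varepsilon)(b+4)/(b-2)<2-\varepsilon/2$. An $O(n^{2-\varepsilon})$ algorithm would then decide formulas with $2N$ variables in $O(2^{(2-\varepsilon/2)N})$ time for every $d$, contradicting SETH. ∎

## 6 Discussion and conclusions

Under SETH, the exact path of one-dimensional $k$-means models is polynomially harder to compute than any single model on it. An $n\log^{O(1)}n$ algorithm of the kind asked for by Grønlund et al. would solve $d$-SAT with $N$ variables in $2^{2N/3+o(N)}$ time for every $d$. For evenly spread data, applying the stack algorithm to whole cost functions attains the optimal exponent $3/2$. For weighted data the optimal exponent is 2.

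Our lower bounds are conditional, and we have not evaluated Algorithm 1 empirically. The exact exponent also remains open for unit weights with arbitrary gaps, where our results place it between $3/2$ and 2. Replacing the weights of Section 5 by repeated points makes the instance too large to close this gap.
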